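# Collaborative Bandits with Blocking Constraints: The Optimal Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online collaborative filtering with $M$ users in a constant number of latent clusters, $N$ items and $T$ rounds, under the *blocking constraint* that no user is shown an item twice. Published $\sqrt T$ regret bounds for this problem need regularity assumptions on the reward matrix, together with either repeated recommendations or clustered items. We determine the best regret attainable in polynomial time without these assumptions. Our algorithm (`CapCF`) has per-user regret

$$\widetilde O\Big(\sqrt T+\sqrt{TN/M}+M^{-1/4}\max\big\{\sqrt N,\ \min\{T,(N^2T)^{1/4}\}\big\}\Big).$$

Under the bipartite planted clique conjecture, no polynomial-time algorithm beats this bound by a polynomial factor wherever it is below $T$. Exponential-time algorithms do beat it: for $M=N$ and $T=N^{2/3}$, the optimal regret is $T^{5/8}$ in polynomial time and $T^{1/2}$ otherwise. A polynomial gap already follows from the standard planted clique conjecture. The algorithm rests on a procedure that selects many distinct informative items when their features are unknown.

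## 1 Introduction

A recommender rarely shows the same film or book to a user twice. Bresler et al. [2014] modelled this with clustered users, noisy ratings and a ban on repetition. Pal et al. [2023] named the problem *blocked collaborative bandits* and described the design of regret-optimal algorithms for it as open. They obtained per-user regret $\widetilde O(\sqrt{T(1+N/M)})$ when each item may be repeated $\Theta(\log T)$ times and the reward matrix is incoherent and well conditioned. For a single showing, they obtained a $T^{2/3}$ rate, and reached $\sqrt T$ only by clustering the items too. Without blocking, such assumptions are unnecessary: Lee et al. [2023] obtain the $\sqrt T$ rate efficiently for every clustered matrix, in a model where users arrive at random.

We ask what an efficient algorithm can achieve under blocking for an arbitrary clustered matrix. Jain et al. [2024] study the blocking constraint in sparse linear bandits for a single user. When an arm cannot be repeated, precision must come from many distinct arms. They select these arms by optimizing over weights that are *capped* on each arm, and then rounding at random. Their arm features are known. In collaborative filtering the features are latent, so a similar capped program must be solved from blocked ratings. We show that this step determines the optimal regret and makes the problem computationally hard.

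**Overview of our Techniques and Contributions.** Define

$$\psi(t,n)=\max\{\sqrt n,\min\{t,(n^2t)^{1/4}\}\},\qquad \Phi(t,n,m)=\sqrt t+\sqrt{tn/m}+\psi(t,n)\,m^{-1/4}.$$

Let $\Phi_0$ be $\Phi$ with $\sqrt n$ in place of $\psi$. Omitted arguments are $(T,N,M)$.

1. We approximate a capped design problem with latent features in polynomial time (Theorem 1).
2. We obtain regret $\widetilde O(\Phi)$ in polynomial time for every clustered matrix, with no repetitions (Theorem 2).
3. We show that this rate is optimal in polynomial time, under a planted clique assumption (Theorem 4). The reduction handles fully adaptive algorithms and uses two clusters.

To show that the obstacle is computational, we also record that the rate without a time limit is $\min\{T,\Phi_0\}$ (Theorems 2 and 3). For $M=N$, up to factors $N^{o(1)}$, the two rates are as follows.

| Horizon | Unlimited time | Polynomial time |
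|---|---|---|
| $T\le N^{1/2}$ | $\min\{T,N^{1/4}\}$ | $\min\{T,N^{1/4}\}$ |
| $N^{1/2}\le T\le N^{2/3}$ | $\sqrt T$ | $T/N^{1/4}$ |
| $N^{2/3}\le T\ll N$ | $\sqrt T$ | $(NT)^{1/4}$ |

**Algorithmic Novelty.** Without blocking, one can find an item on which two clusters differ by $\gamma$ and show it to each user about $\gamma^{-2}$ times. Under blocking we need about $\gamma^{-2}$ different such items. They may be rare, and their average ratings may reveal nothing. We find a few through correlations between ratings. These give every user a weak score, which we use to find twice as many. The score improves as the search widens, so every doubling fits in the same budget.

**Technical Challenges.** (A) *Drift:* the selected items may change direction in latent space at each doubling. We show that the value of the capped program is nevertheless almost preserved. (B) *Cost of exploration:* an exploratory recommendation displaces a good one. We explore only near the acceptance threshold, and prove that this reveals all costly disagreement among users. (C) *Hardness under adaptivity:* the learner sees only a small part of the rating table, and chooses that part adaptively. We compress its view into a fixed matrix with about $T$ columns by hashing the items.

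**Notation.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the number of clusters $C$. Let $L$ be the least power of two above $K\log(2MN)$, where $K=K(C)$ is sufficiently large. Hidden constants do not depend on $K$, and $\widetilde O$ hides powers of $L$. An event holds *whp* if it fails with probability at most $(2MN)^{O(1)}e^{-\Omega(L)}$. We write $\mathrm{Top}_t(f;I)$ for the sum of the $t$ largest values $f_j$, $j\in I$.

## 2 Problem Formulation

An unknown matrix $P\in[0,1]^{M\times N}$ has at most $C$ distinct rows, where $C$ is a known constant. Users with equal rows form a *cluster*. The ratings $Y_{ij}\in[0,1]$ are independent with means $P_{ij}$. In each of $T\le N$ rounds, the learner shows every user an item which that user has not seen, and observes the ratings. If $F_i$ is the set shown to user $i$, then

$$\mathrm{Reg}(T)=\frac1M\sum_{i=1}^M\mathbb E\Big[\mathrm{Top}_T(P_i;[N])-\sum_{j\in F_i}P_{ij}\Big].$$

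In the variant with *budget* $B$, each item may be shown to a user $B$ times with independent ratings, and the benchmark may do the same. Unless stated otherwise, $B=1$. Polynomial time means $\mathrm{poly}(M,N)$ operations on real numbers, allowing Gaussian sampling and singular value decompositions.

Our computational lower bound uses the following conjectures. Each asserts that, along any growing sequence of admissible sizes, no randomized polynomial-time test eventually has type I plus type II error at most $1/3$. The constant $\eta>0$ is arbitrary.

- **PC (planted clique).** Test whether a clique on $\kappa\le m^{1/2-\eta}$ random vertices has been added to $G(m,1/2)$.
- **BPC (bipartite planted clique).** Take a uniformly random bipartite graph with polynomially related sides $m_1,m_2$. Side $r$ is divided into $\kappa_r\le m_r^{1/2-\eta}$ equal blocks. Test whether a biclique has been added on one random vertex from each block. This is implied by the $k$-BPC conjecture of Brennan and Bresler [2020].

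## 3 Our Algorithm and Main Results

**Description of the CapCF Algorithm.** The algorithm maintains a partition of the users into *groups*. It serves each group as if it were one cluster, while searching for evidence that the group should be split.

A user *reads* an item by being shown it, or by having the stored rating looked up if it was shown earlier. Reads are issued in stages, and a stage lasts as many rounds as its busiest user needs. During level $\ell$ of Algorithm 2, idle users receive arbitrary unseen items of $A_\ell$. "Random leaders" are drawn independently and uniformly.

> **Algorithm 1: CapCF**
>
> 1. Divide time into batches of lengths $1,2,4,\dots$, using each length $L$ times (a *phase*). Truncate so that the lengths sum to $T$.
> 2. Shuffle the items. Give a batch of length $t$ the set $I$ of the next $n=\lfloor tN/T\rfloor$ items.
> 3. Start with all users in one group. In each batch, run ServeGroup$(U,I,t)$ for all groups $U$ in parallel.

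> **Algorithm 2: ServeGroup$(U,I,t)$**
>
> 1. Choose a uniform subset $V\subseteq U$ of $m=\lceil|U|/2\rceil$ *leaders*. The others are *followers*. Let $\rho$ be the least power of two with $\rho\ge L^{10}\Phi(t,n,m)$. Set $A_0=I$, $\sigma_0=t$ and $\tau_\ell=2^\ell\rho$.
> 2. For levels $\ell=0,1,\dots$, while $\sigma_\ell\ge2L^4\tau_\ell$:
>    - For each power of two $s\in[\rho^2/\tau_\ell,\,t]$, call GetAnchors$(A_\ell,s,\tau_\ell)$ independently $L$ times. The followers read the support of every returned vector.
>    - For each $j\in A_\ell$, average the ratings of $L4^\ell$ random leaders to get $\hat\mu_j$. Let $\hat\lambda$ be the $\sigma_\ell$-th largest average.
>    - Accept $j$ if $\hat\mu_j>\hat\lambda+0.3\cdot2^{-\ell}$, and reject it if $\hat\mu_j<\hat\lambda-0.3\cdot2^{-\ell}$. The remaining items form $A_{\ell+1}$. Let $\sigma_{\ell+1}$ be $t$ minus the number accepted so far.
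> 3. Suppose the loop stops at $\ell^*$. Fill each user's remaining rounds with unseen accepted items in order of acceptance, and then with items of $A_{\ell^*}$.
> 4. For each returned vector $b$, with support size $k$, sort the followers by their scores $\sum_jb_jY_{ij}$. If some such list has a gap larger than $2\sqrt{L/k}$, cut the followers at one such gap, and replace $U$ by $V$ and the two parts.
>
> If a level would exceed $L^4\tau_\ell$ rounds, finish the batch with arbitrary unseen items of $I$.

### 3.1 Offline Guarantees for the Rating Table

Fix $V$ and $I$, and equip $\mathbb R^V$ with $\langle f,g\rangle=\frac1m\sum_if_ig_i$. Let $\Pi$ project onto the vectors that are constant on clusters. Let $\mu_j$ be the mean of $P_{ij}$ over $i\in V$. Define

$$d_j=(P_{ij}-\mu_j)_{i\in V},\qquad w_j=\Big(Y_{ij}-\tfrac1m\sum_{i'\in V}Y_{i'j}\Big)_{i\in V},\qquad z_j=\Pi w_j,\qquad e_j=w_j-z_j.$$

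Write $z(b)=\sum_jb_jz_j$, and similarly for $d,w,e$. The latent features $z_j$ span at most $C$ dimensions and have norm at most one. By orthogonality,

$$\langle w(b),w(b')\rangle=\langle z(b),z(b')\rangle+\langle e(b),e(b')\rangle.\tag{1}$$

**Lemma 1.** Whp the following hold simultaneously.

(i) For each $j$, both $\|z_j-d_j\|$ and $|\frac1m\sum_{i\in V}Y_{ij}-\mu_j|$ are $O(\sqrt{L/m})$.

(ii) For every $k$ and all Euclidean unit vectors $v,v'$ with at most $k$ nonzero entries, $\|e(v)\|^2=O(1+kL/m)$. If their supports are disjoint, then $|\langle e(v),e(v')\rangle|=O(\sqrt{kL/m}+kL/m)$.

These bounds are uniform, so stored ratings can be reused after any adaptive choice of items.

### 3.2 Subset Selection with Latent Features

For a set $Q$ of items, the *capped designs* are

$$\mathcal D(Q,k)=\{b\in\mathbb R^Q:\ \|b\|_1\le1,\ \|b\|_\infty\le1/k\}.$$

A vertex of this polytope has exactly $k$ entries equal to $\pm1/k$. Its score therefore averages $k$ distinct ratings and has noise of order $k^{-1/2}$, while $\|z(b)\|$ measures how well the score separates clusters. Our analogue of the program of Jain et al. [2024] is

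$$\max_{b\in\mathcal D(A,s)}\|z(b)\|.\tag{2}$$

Linear functions are maximized over $\mathcal D(Q,k)$ by sorting, and we always choose a vertex.

> **Algorithm 3: GetAnchors$(A,s,\tau)$**
>
> 1. Set $\gamma_0=\rho/\sqrt{s\tau}$. Pad $A$ with dummy items, whose ratings are zero, until its size is the power of two $\bar n\in[n,2n)$. Shuffle it. A *$k$-pool* $Q$ consists of the next $k\bar n/s$ items, and $\mathcal D(Q)$ means $\mathcal D(Q,k)$.
> 2. Estimate the matrix $(\langle z_j,z_l\rangle)_{j\in Q_0,l\in Q_1}$ for two $k$-pools.
>    - *Entrywise case,* $m\gamma_0^4\ge L^5$. Set $k=L^{11}$ and cut each pool into as few blocks of size at most $\tau$ as possible. For each pair of blocks, one from each pool, $\lceil L^5/\gamma_0^4\rceil$ random leaders read both. Let $\hat G$ hold the sample covariances.
>    - *Spectral case,* otherwise. Set $k=s\tau/\bar n$. All leaders read both pools. Let $\hat G$ be the rank-$C$ truncated SVD of $G=(\langle w_j,w_l\rangle)$.
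> 3. For each $j\in Q_0$, let $b^j$ maximize $(\hat Gb)_j$ over $\mathcal D(Q_1)$. Let $b$ be the $b^j$ with the largest value of $\max_{b'\in\mathcal D(Q_0)}b'^\top\hat Gb^j$.
> 4. While $k<L^2/\gamma_0^2$:
>    - All leaders read the support of $b$, which gives $x=w(b)$. Take a $2k$-pool $Q$.
>    - For each $j\in Q$, let $a_j$ be the median of $L$ averages of $x_iY_{ij}$, each over $\lceil L^6/(k\gamma_0^4)\rceil$ random leaders.
>    - Replace $b$ by the maximizer of $\sum_ja_jb_j$ over $\mathcal D(Q)$, and double $k$.
> 5. Return $b$.

The *exhaustive version* uses $\Phi_0$ to define $\rho$. In the spectral case, it replaces Step 3 by maximizing $b'^\top Gb$ over all pairs of vertices.

**Theorem 1.** Fix a table satisfying Lemma 1, any $A\subseteq I$, and powers of two $s\le t$ and $\tau\le t/2$ with $\gamma_0\le1$. Either version of GetAnchors uses $O(L\tau)$ rounds whp, and returns a vertex with support size $k\in[L^2/\gamma_0^2,\tau]$.

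Let $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$ be the norms $\|z_j\|$ on the padded set $A$, and put $\gamma=\gamma_{(s)}$. Suppose that

$$\gamma\ge\gamma_0\qquad\text{and}\qquad i\gamma_{(i)}^2\le2s\gamma^2\quad\text{for all }i\le s.\tag{3}$$

Then $\|z(b)\|=\Omega(\gamma)$ with probability at least $1/2$.

*Proof Outline:* Under (3), the value of (2) is of order $\gamma$. Passing to a random pool is our rounding step, and it preserves the value in every direction. Steps 2 and 3 find a constant-factor solution. Each doubling is a step of a truncated power iteration and loses only $O(\gamma/L^2)$.

### 3.3 Online Guarantees: Regret Bound for CapCF

**Theorem 2.** For all $M$, $N$, $T\le N$ and every instance with at most $C$ clusters, `CapCF` runs in polynomial time and satisfies

$$\mathrm{Reg}(T)=O\big(L^{C+17}\,\Phi(T,N,M)\big).$$

The exhaustive version satisfies the same bound with $\Phi_0$.

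*Proof Outline:* A group's regret is controlled by the cost of learning its mean ratings and the loss from serving all members alike. If the latter is large, then (3) holds at some level for some $s$ on the geometric grid, and the group is split. Each split halves the group size, so this happens only logarithmically often.

**Remark 1.** For $M=N$ and $T\ge\sqrt N$, the bound is at most $\widetilde O(T^{5/8})$. This improves on the $T^{2/3}$ rate of Pal et al. [2023] for $B=1$ and removes their assumptions. For budget $B$, making $B$ copies of each item gives regret $\widetilde O(\sqrt B\,\Phi)$.

### 3.4 Lower Bounds

Both lower bounds use at most two clusters and binary ratings.

**Theorem 3.** If $T\le N/32$, every algorithm has worst-case regret $\Omega(\min\{T,\Phi_0\})$.

**Theorem 4.** Fix rationals $\alpha>0$ and $\beta\in(1/2,1)$, and any $\eta>0$. Let $M=\lceil N^\alpha\rceil$, $T=\lceil N^\beta\rceil$ and $B=N^{o(1)}$. Assuming BPC, no polynomial-time algorithm guarantees, for all large $N$,

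$$\mathrm{Reg}(T)\le N^{-\eta}M^{-1/4}\min\{T,(N^2T)^{1/4}\}.$$

If $\beta<2/3$ and $\alpha>12\beta-6$, then PC suffices.

*Proof Outline:* We make each item a randomly signed copy of one of about $T$ columns of a sparse PCA instance. On pure noise, the learner cannot tell which items are copies of one another. Each user then touches each column only a few times, and these ratings can be simulated from one matrix entry. On a planted instance, the learner either overloads a column or collects a large reward. Both events reveal the planted signal.

For $\beta\le1/2$ we have $\Phi=\Theta(\Phi_0)$, so Theorems 2–4 give the following.

**Corollary 1.** Assume BPC, and fix $C\ge2$ and rationals $\alpha>0$, $\beta\in(0,1)$. For $M=\lceil N^\alpha\rceil$ and $T=\lceil N^\beta\rceil$, the optimal exponent of $N$ in the regret of polynomial-time algorithms is that of $\min\{T,\Phi\}$.

**Insight 1.** Theorem 4 covers $B=\Theta(\log T)$. The guarantee of Pal et al. [2023] therefore cannot be extended efficiently to all clustered matrices. Under PC alone, taking $M=N$ and $\beta$ close to $7/12$ rules out regret $T^{4/7-\eta}$.

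## 4 Limitations and Future Work

Theorem 4 is conditional, and its full range needs BPC rather than PC. It matches the upper bound up to arbitrarily small polynomial factors. We treat $C$ as a constant, and the powers of $L$ are far too large for practical use. We do not determine the optimal rate for a growing number of clusters, for polynomially large budgets, or for general low-rank matrices.

## References

- K. Ariu, N. Ryu, S.-Y. Yun, A. Proutière. Regret in online recommendation systems. NeurIPS, 2020.
- Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- M. Brennan, G. Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. COLT, 2019.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
- M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
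- M. Brennan, G. Bresler, W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT, 2019.
- G. Bresler, G. Chen, D. Shah. A latent source model for online collaborative filtering. NeurIPS, 2014.
- G. Bresler, M. Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. IEEE Trans. Inf. Theory, 2021.
- S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. Random Structures & Algorithms, 2016.
- S. Bubeck, T. Wang, N. Viswanathan. Multiple identifications in multi-armed bandits. ICML, 2013.
- Y. Deshpande, A. Montanari. Sparse PCA via covariance thresholding. JMLR, 2016.
- A. Jain, S. Pal, S. Choudhary, R. Narayanam, H. Chopra, V. Krishnamurthy. Sparse linear bandits with blocking constraints. arXiv:2410.20041, 2024.
- T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. J. Theoret. Probab., 2015.
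- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
- C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.
- J. Mardia, K. Verchand, A. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. COLT, 2024.
- S. Pal, A. Suggala, K. Shanmugam, P. Jain. Blocked collaborative bandits: online collaborative filtering with per-item budget constraints. NeurIPS, 2023.
- M. Rácz, B. Schiffer. Finding a planted clique by adaptive probing. ALEA, 2020.
- X.-T. Yuan, T. Zhang. Truncated power method for sparse eigenvalue problems. JMLR, 2013.

## A Related Work

### A.1 Blocked Recommendation

Bresler et al. [2014] count likeable recommendations rather than total reward. Bresler and Karzand [2021] study noiseless ratings, and Ariu et al. [2020] use clusters of items. The closest work is Pal et al. [2023]. Without blocking, the problem is the context-lumpable bandit [Lee et al., 2023; Lu and Zhang, 2026], and splitting users at gaps in their scores is taken from Lee et al.

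Capped weights, random rounding and a geometric grid over an unknown sparsity also appear in Jain et al. [2024]. They also copy arms in order to void the blocking constraint. Our reduction copies columns but hides which items are copies. The accept and reject rule follows the approach of Bubeck et al. [2013].

### A.2 Sparse PCA and Planted Clique

Step 4 of GetAnchors adapts the truncated power method [Yuan and Zhang, 2013]. Its two initializations mirror covariance thresholding [Deshpande and Montanari, 2016] and ordinary PCA.

Hardness of sparse PCA goes back to Berthet and Rigollet [2013]. Steps 2 and 3 of Appendix B.2 use established tools: Gaussian cloning and rejection kernels [Ma and Wu, 2015; Brennan et al., 2018], planted diagonals [Brennan et al., 2019], the Wishart comparison [Brennan and Bresler, 2019], and block rotations [Brennan and Bresler, 2020]. Our addition is the passage to adaptive blocked learners in Lemma 2.

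For planted clique itself, Rácz and Schiffer [2020] study adaptive queries without time limits, and Mardia et al. [2024] give low-degree bounds for non-adaptive queries. Our hashing argument uses the freedom to choose a worst-case instance, so it does not address that model.

## B Technical Proofs

We use one consequence of the Chernoff bounds, which also hold for sampling without replacement. If $X$ is hypergeometric and $k\ge1$, then whp

$$|\min\{k,X\}-\min\{k,\mathbb EX\}|\le\sqrt{kL}.\tag{4}$$

This is trivial for $k\le L$. Otherwise, use both tails when $\mathbb EX\le k$ and the lower tail when $\mathbb EX>k$.

### B.1 Proof of Theorem 3

Take Bernoulli ratings with $P_{ij}=(1+\Delta u_iv_j)/2$, and put $\delta=2T/N\le1/16$. A $\mathrm{Bin}(N,\delta)$ variable is at least $T$ with probability at least $1/2$. We treat the three terms of $\Phi_0$ separately.

**The term $\sqrt T$.** Let $v$ be a fixed sign vector with at least $T$ entries of each sign. Let the $u_i$ be independent signs, and set $\Delta=1/(4\sqrt T)$. Flipping $u_i$ changes the law of the transcript by KL divergence at most $4T\Delta^2=1/4$, hence by total variation at most $1/2$. On average, at least a quarter of the items shown to user $i$ have the wrong sign. Each costs $\Delta$.

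**The term $\sqrt{TN/M}$.** Let $u_i=1$, and let the $v_j$ be independent $\mathrm{Bernoulli}(\delta)$. Let $n_j\le M$ count the showings of item $j$, and put $\bar n_j=\mathbb E[n_j\mid v_j=0]$. For $\Delta\le1/2$, Pinsker's inequality gives

$$\mathbb E[n_j\mid v_j=1]\le\bar n_j+M\Delta\sqrt{\bar n_j/2}.$$

Since $\sum_j\bar n_j\le2MT$, we get $\mathbb E\sum_jv_jn_j\le\delta(2MT+M\Delta\sqrt{NMT})$. This is at most $MT/4$ for $\Delta=\min\{\frac12,\frac1{16}\sqrt{N/(MT)}\}$. The benchmark makes at least $MT/2$ such showings in expectation, so the regret is at least $T\Delta/8$.

**The term $\sqrt N/M^{1/4}$.** Let the $u_i$ be independent signs. Independently, let each $v_j$ be $1$ or $-1$ with probability $\delta$ each, and $0$ otherwise. Write $\Delta=\tanh\theta$. Compare the joint law of $v$ and the transcript with the null law, under which ratings are fair coins independent of $v$. The likelihood ratio is

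$$\prod_i\frac{\cosh(\theta S_i)}{(\cosh\theta)^{h_i}},\qquad h_i=|F_i\cap\mathrm{supp}\,v|,\qquad S_i=\sum_{j\in F_i}v_j(2Y_{ij}-1).$$

Under the null, $h_i\sim\mathrm{Bin}(T,2\delta)$, and given $h_i$, the sum $S_i$ consists of $h_i$ independent signs. The $i$-th factor equals one when $h_i\le1$. Otherwise, the inequalities $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ bound its expected negative logarithm by $\theta^4h_i^2/4\le\theta^4h_i(h_i-1)/2$.

The KL divergence is therefore at most $8M\theta^4T^4/N^2$. For $\theta=\frac14\min\{1,\sqrt N/(TM^{1/4})\}$, the total variation is at most $1/8$. Hence the expected fraction of showings in $\mathrm{supp}\,v$ is at most $2\delta+1/8\le1/4$.

The benchmark's sum of $u_iv_j$ equals $T$ with probability at least $1/2$. It is negative only if more than $N-T$ items have $u_iv_j=-1$, which has probability at most $1/8$ by Markov's inequality. Its expectation is thus at least $3T/8$, and the regret is at least $T\Delta/16$. ∎

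### B.2 Proof of Theorem 4

We may assume that $\eta$ is small. Let $p$ be the power of two in $[T,2T)$, and let $k$ be the least power of two with $k\ge4Tp/N$. For large $N$, we have $k=\Theta(T^2/N)$ and $k\le p$. Put $D=B(\lceil\log_2(MN)\rceil+10)$.

The *spike problem with amplitude $a$* has an $M\times p$ input $X$. Under the null, $X$ has independent standard Gaussian entries. Under the alternative, $auv^\top$ is added, where $u\in\{\pm1\}^M$ and $v\in\{0,\pm1\}^p$ has $k$ nonzero entries.

**Step 1. From regret to testing.**

**Lemma 2.** Let $N$ be large and $200\sqrt{D/(MT)}\le a\le1$. Suppose a polynomial-time algorithm has regret at most $aT/(300\sqrt D)$ on all binary two-cluster instances. Then a polynomial-time test solves the spike problem with both errors at most $0.05$, for every $u$ and $v$.

*Proof.* Append $D-1$ fresh standard Gaussians to each entry of $X$, and apply an orthogonal matrix whose first column is $D^{-1/2}\mathbf 1$. This turns an entry of mean $y$ into $D$ independent unit-variance *clones* of mean $y/\sqrt D$.

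Give each item $j$ an independent uniform column $\pi(j)\in[p]$ and an independent sign $\chi_j$. Run the algorithm. When it shows $j$ to user $i$, take the next unused clone $g$ of $X_{i,\pi(j)}$ and return the rating $\mathbf 1\{\chi_jg>0\}$. Declare the alternative if the clones of some entry run out, or if the total reward exceeds $MT/2+10\sqrt{MT}$.

For the analysis, extend every list of clones by further independent variables with the same law. The extended run is a genuine run of the algorithm, and agrees with the simulation until a list runs out.

Under the null, the ratings are fair coins independent of $\pi$. So the items shown are independent of $\pi$. For a given user and column, the number of distinct shown items mapped to that column is dominated by $\mathrm{Bin}(T,1/p)$. It reaches $J=D/B$ with probability at most $1/J!\le2^{1-J}$. A union bound shows that some list runs out with probability at most $0.01$. By Chebyshev's inequality, the reward threshold is crossed with probability at most $1/400$.

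Under the alternative, condition on $\pi$ and $\chi$. The mean rating is

$$P_{ij}=\Pr\big(N(0,1)\le au_i\chi_jv_{\pi(j)}/\sqrt D\big),$$

so there are at most two clusters. The largest possible mean is $1/2+\Delta$, where $\Delta\ge a/(3\sqrt D)$. For either sign of $u_i$, the number of items attaining it is binomial with mean at least $2T$. Both numbers are at least $T$ with probability $1-o(1)$, and then the benchmark is $T(1/2+\Delta)$ per user.

The regret is at most $T\Delta/100$. By Markov's inequality, the means of the shown items sum to at least $MT(1+\Delta)/2$ with probability at least $0.98$. The total reward differs from this sum by a martingale of variance at most $MT/4$. Since $\Delta\sqrt{MT}>60$, the threshold is crossed except with a further probability $1/400$. ∎

We also need a rejection kernel [Ma and Wu, 2015; Brennan et al., 2018]. There is an absolute $c>0$ such that, for $0\le\nu\le c/\sqrt{\log q}$, a randomized $\mathrm{poly}(q)$-time map sends the bit $1$ to $N(\nu,1)$ and a fair bit to $N(0,1)$, each up to total variation $O(q^{-3})$. We take $q$ to be the number of matrix entries and $\nu=\Theta(1/\sqrt{\log N})$, so the total error is $o(1)$.

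**Step 2. Reduction from BPC.** Let $m_1$ be the power of two in $[M,2M)$, and let $m_2=\min\{p,k^2\}$. These are polynomially related because $\beta>1/2$. Let $\kappa_r$ be the largest power of two below $m_r^{1/2-\eta'}$, for a small $\eta'>0$. Then $\kappa_2\le k\le m_2$.

Apply the kernel to the biadjacency matrix. Up to total variation $o(1)$, we obtain Gaussian noise, plus $\nu$ on the planted rectangle under the alternative.

Multiply each block of rows by an orthonormal Hadamard matrix. Each block contains exactly one planted row, so the row factor of the signal becomes $\pm\sqrt{\kappa_1/m_1}$ in every coordinate. Cut each block of columns into pieces of size $k/\kappa_2$, and rotate every piece in the same way. The column factor then has $k$ nonzero entries, each $\pm\sqrt{\kappa_2/k}$. The law of the noise is unchanged.

Keep $M$ rows and append $p-m_2$ columns of noise. This is the spike problem with

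$$a=\nu\sqrt{\frac{\kappa_1\kappa_2}{m_1k}}\ \ge\ N^{-(\alpha+1)\eta'-o(1)}M^{-1/4}\min\{1,(N^2/T^3)^{1/4}\}.$$

For small $\eta'$, this amplitude satisfies the hypothesis of Lemma 2. Since $D=N^{o(1)}$, an algorithm with the regret stated in Theorem 4 would refute BPC.

**Step 3. Reduction from PC.** Let $m=4\lceil k^{2+\eta'}\rceil$. The conditions on $\alpha$ and $\beta$ give $m\le p$ and $m^3=o(M)$ for small $\eta'$. Start from PC with $m/4$ vertices and clique size $k$.

First we supply a diagonal. Give each of $m$ new vertices a loop with probability $1/2$. Place the input graph on $m/4$ uniformly chosen looped vertices, which exist with probability $1-o(1)$. Fill all other pairs with fair bits. Under the null, all bits are independent and fair.

Under the alternative, the clique $S$ is a uniform $k$-subset of the looped vertices. The same is true, given the loops, in the model where $S$ is planted together with its loops. The two laws thus differ only through the number of loops, which is $\mathrm{Bin}(m,1/2)$ in one and $k+\mathrm{Bin}(m-k,1/2)$ in the other. Their total variation distance is $O(k/\sqrt m)=o(1)$.

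Apply the kernel, using mean $\nu/\sqrt2$ and then scaling by $\sqrt2$ on the diagonal. Up to $o(1)$, we obtain $\Gamma+\nu\mathbf 1_S\mathbf 1_S^\top$, where $S=\emptyset$ under the null. Here $\Gamma$ is symmetric Gaussian, with variance $1$ off the diagonal and $2$ on it. From this matrix form

$$W=M\Sigma+\sqrt M\,\Gamma,\qquad \Sigma=I+\nu M^{-1/2}\mathbf 1_S\mathbf 1_S^\top.$$

When $m^3=o(M)$, the matrix $MI+\sqrt M\Gamma$ is within total variation $o(1)$ of $\mathrm{Wishart}(M,I)$ [Jiang and Li, 2015; Bubeck et al., 2016]. Hence $M\Sigma+\sqrt M\,\Sigma^{1/2}\Gamma\Sigma^{1/2}$ is within $o(1)$ of $\mathrm{Wishart}(M,\Sigma)$.

Put $\theta=\nu k/\sqrt M$. In an eigenbasis of $\Sigma$, conjugating $\Gamma$ by $\Sigma^{1/2}$ multiplies the variances of $m$ independent entries by $1+O(\theta)$ and leaves the others unchanged. This costs KL divergence $O(m\theta^2)=o(1)$. So $W$ is also within $o(1)$ of $\mathrm{Wishart}(M,\Sigma)$.

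Let $X=RW^{1/2}$, where $R$ is a uniform $M\times m$ matrix with orthonormal columns. (If $W$ is not positive definite, output anything.) By rotation invariance, the rows of $X$ are independent $N(0,\Sigma)$, up to $o(1)$.

Along $\mathbf 1_S$, a row has law $N(0,1+\theta)$. This law has the same first three moments as the equal mixture of $N(\pm\sqrt\theta,1)$. Expanding the two densities $f,g$ in Hermite polynomials gives $\int(f-g)^2/\varphi=O(\theta^4)$, where $\varphi$ is the standard normal density. The $N(0,1+\theta)$ density is at least $\varphi/\sqrt{1+\theta}$, so the $\chi^2$ divergence is $O(\theta^4)$ as well. As $M\theta^4=o(1)$, we may replace all $M$ rows by the mixture.

After appending columns of noise, we have the spike problem with $a=\sqrt\nu\,M^{-1/4}$. For $\beta<2/3$, the minimum in Theorem 4 equals $T$, and Lemma 2 finishes the proof. ∎

### B.3 Proof of Lemma 1

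Let $\xi_j=(Y_{ij}-P_{ij})_{i\in V}$. Hoeffding's inequality within each cluster gives $\|\Pi\xi_j\|^2\le CL/m$ whp. The mean of $\xi_j$ is at most $\|\Pi\xi_j\|$ in absolute value, and $z_j-d_j$ is the centered version of $\Pi\xi_j$. This proves (i).

For unit $v$, the coordinates of $\xi(v)$ are independent and $O(1)$-sub-Gaussian. For disjoint supports, the products $\xi(v)_i\xi(v')_i$ are independent, centered and $O(1)$-sub-exponential. Bernstein's inequality gives the bounds in (ii) with $\xi$ in place of $e$, with failure probability $2e^{-kL}$ for fixed $v,v'$. A union bound over supports and $1/4$-nets of their unit spheres makes the bounds uniform.

Finally, $e(v)=(I-\Pi)\xi(v)$ and $\|\Pi\xi(v)\|^2\le kCL/m$, which transfers the bounds to $e$. ∎

### B.4 Proof of Theorem 1

Put $\varepsilon=L^{-2}$. From $s,\tau\le t\le n$ and $\rho\ge L^{10}\Phi_0(t,n,m)$ we get

$$\min\{s,\tau\}\gamma_0^2\ge L^{20},\qquad m\gamma_0^2\ge L^{20},\qquad m\frac{s\tau}{n}\gamma_0^4\ge L^{40},\qquad m\Big(\frac{s\tau}{n}\Big)^2\gamma_0^4\ge L^{40}.\tag{5}$$

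These follow, in order, from $\rho^2\ge L^{20}t$, from $\rho^2\ge L^{20}tn/m$, from the product of those two, and from $\rho^4\ge L^{40}n^2/m$.

**Step 1. Sizes and rounds.** In the spectral case, the last inequality of (5) gives $k\ge L^{11}$. In both cases, (5) shows that every value of $k$ satisfies

$$L^{11}\le k\le\min\{\tau,s/2\},\qquad mk\gamma_0^4\ge L^5.$$

There are at most $L$ pools. Their total size is at most $2k\bar n/s\le\bar n$ for the final $k$, so they fit in $A$.

In the entrywise case, the number of leaders drawn is $O(L^{27}n^2/\rho^4+L^5/\gamma_0^4)=O(m)$. Whp each leader is drawn $O(L)$ times, which takes $O(L\tau)$ rounds. The spectral case takes $2\tau$ rounds. Each doubling makes $O(L^7n/(s\gamma_0^4))\le m\tau$ random reads, so it takes $O(\tau)$ rounds whp. This proves the first claim.

Assume (3) from now on. For vertices $b,b'$ on different pools whose values of $k$ differ by at most a factor two, Lemma 1(ii) gives

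$$|\langle e(b),e(b')\rangle|=O\big(\sqrt{L/(km)}+L/m\big)=O(\varepsilon\gamma^2).\tag{6}$$

**Step 2. Rounding preserves the capped program.** For a unit vector $u$ in the span of the $z_j$, and a $k$-pool $Q$, let

$$h_Q(u)=\max_{b\in\mathcal D(Q)}\langle u,z(b)\rangle=\int_0^\infty\min\Big\{1,\frac{|\{j\in Q:|\langle u,z_j\rangle|>y\}|}{k}\Big\}\,dy.$$

Define $h_A$ in the same way with $(A,s)$. By (3), $h_A(u)\le\frac1s\sum_{i\le s}\gamma\sqrt{2s/i}\le3\gamma$.

The sets $\{j\in A:|\langle u,z_j\rangle|>y\}$ are unions of two halfspaces in dimension at most $C$, so there are $(2n)^{O(1)}$ of them. By (4), whp the integrands of $h_Q$ and $h_A$ differ by at most $\sqrt{L/k}\le L^{-5}$ for all $u$ and $y$. The range $y\le L^3\gamma$ thus contributes at most $\varepsilon\gamma$ to the difference.

For $y\ge\gamma$, condition (3) gives $|\{j\in A:\|z_j\|>y\}|\le2s\gamma^2/y^2$. So the range $y>L^3\gamma$ contributes at most $2\gamma/L^3$ to $h_A$. Its contribution to $h_Q$ is bounded, uniformly in $u$, by a variable with mean at most $2\gamma/L^3$. Apply Markov's inequality to the sum of these variables over all pools. With probability at least $2/3$, for every pool $Q$ and every $u$,

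$$|h_Q(u)-h_A(u)|=O(\varepsilon\gamma).$$

Work on this event. For $b\in\mathcal D(Q)$, taking $u=z(b)/\|z(b)\|$ gives $\|z(b)\|\le h_Q(u)$. Hence, for any other pool $Q'$,

$$\|z(b)\|\le4\gamma,\qquad \max_{b'\in\mathcal D(Q')}\langle z(b),z(b')\rangle\ge\|z(b)\|^2-O(\varepsilon\gamma^2).\tag{7}$$

Summing $h_A$ over an orthonormal basis gives at least $\gamma$, so $h_A(u)\ge\gamma/C$ for some $u$. With (7), this yields vertices $b^*\in\mathcal D(Q_1)$ and $b^\circ\in\mathcal D(Q_0)$ such that

$$\langle z(b^\circ),z(b^*)\rangle\ge\gamma^2/(2C^2).\tag{8}$$

Summing $h_{Q_0}$ over the same basis gives $\sum_j|b_j^\circ|\,\|z_j\|\le4C\gamma$.

**Step 3. Initialization.** Let $G^*=(\langle z_j,z_l\rangle)_{j\in Q_0,l\in Q_1}$. We claim that whp

$$\text{any }k^2\text{ entries of }\hat G-G^*\text{ have average absolute value }O(\varepsilon\gamma^2).\tag{9}$$

In the entrywise case, Hoeffding's inequality puts each entry of $\hat G$ within $O(\varepsilon\gamma_0^2)$ of $\langle w_j,w_l\rangle$. By (1) and Lemma 1(ii), the latter is within $O(\sqrt{L/m})=O(\varepsilon\gamma_0^2)$ of $G^*_{jl}$.

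In the spectral case, $L^5>m\gamma_0^4\ge L^{40}\psi^4/t^4$. This forces $\psi<t$, and therefore $\psi\ge(n^2t)^{1/4}$. Thus $\rho^2/n\ge L^{20}\max\{\sqrt{t/m},\,t/m\}$. The pools have size $\tau$, so Lemma 1(ii) gives

$$\|G-G^*\|_{\mathrm{op}}=O\big(\sqrt{\tau L/m}+\tau L/m\big)=O(\varepsilon\rho^2/\bar n)=O(\varepsilon k\gamma_0^2).$$

Since $G^*$ has rank at most $C$, we have $\|\hat G-G^*\|_F\le2\sqrt{2C}\,\|G-G^*\|_{\mathrm{op}}$. Cauchy–Schwarz gives (9). This is the only place where $\Phi$ is needed in place of $\Phi_0$.

By the choice of $b^j$, we have $\sum_j|b_j^\circ|(\hat Gb^j)_j\ge b^{\circ\top}\hat Gb^*$. Both sides are signed averages of $k^2$ entries. So (8) and (9) give

$$\sum_j|b_j^\circ|\,\langle z_j,z(b^j)\rangle\ge\gamma^2/(3C^2).$$

Some $j$ therefore has $\|z(b^j)\|\ge\gamma/(12C^3)$. By (7) and (9), its value in Step 3 of the algorithm is $\Omega(\gamma^2)$. The value of the selected $b$ is at least as large, and is at most $4\gamma\|z(b)\|+O(\varepsilon\gamma^2)$. Hence $\|z(b)\|=\Omega(\gamma)$.

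For the exhaustive search, (1), (6) and (8) show that the maximizing pair has $\langle z(b'),z(b)\rangle=\Omega(\gamma^2)$. The same conclusion follows from (7).

**Step 4. Doubling.** The vector $x=w(b)$ is centered, so $x_iY_{ij}$ has mean $\langle x,w_j\rangle$ over a random leader. Its variance is at most

$$\|x\|^2=\|z(b)\|^2+\|e(b)\|^2=O(\gamma^2+1/k).$$

Since $k<L^2/\gamma_0^2$, each average has variance $O(\varepsilon^2\gamma^4)$. Whp every median $a_j$ is within $O(\varepsilon\gamma^2)$ of $\langle x,w_j\rangle$.

By (1) and (6), $\sum_ja_jb'_j$ is then within $O(\varepsilon\gamma^2)$ of $\langle z(b),z(b')\rangle$ for every vertex $b'$ of the new pool. By (7), the new design $b'$ satisfies

$$\|z(b)\|\,\|z(b')\|\ge\|z(b)\|^2-O(\varepsilon\gamma^2).$$

While $\|z(b)\|=\Omega(\gamma)$, each doubling loses $O(\varepsilon\gamma)$. The total loss is $O(\gamma/L)$, which is less than half the initial value when $K$ is large. ∎

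### B.5 Proof of Theorem 2

For a batch $(I,t)$ and a $t$-set $F\subseteq I$, let $r_i(F)=\mathrm{Top}_t(P_i;I)-\sum_{j\in F}P_{ij}$. Define $r_\mu(F)$ likewise for the leaders' mean $\mu$. The *heterogeneity* of a set of users is

$$H(U;I)=\min_{|F|=t}\sum_{i\in U}r_i(F).$$

It is monotone in $U$. Write $H(U)$ for the same quantity with $([N],T)$ in place of $(I,t)$.

**Lemma 3.** Given the past, a call of ServeGroup has the following properties whp.

(a) If $F_i$ is the set shown to user $i$ in this batch, then $\sum_{i\in U}r_i(F_i)=O(H(U;I)+L^5m\rho)$.

(b) A cut never separates two followers from the same cluster.

(c) If $H(U;I)\ge L^5m\rho$, then $U$ is split.

*Proof.* The batch has fresh items, so Lemma 1 applies. Call a cluster *large* if it has at least $L$ members in $U$. Whp each large cluster has between a quarter and three quarters of these members in $V$. Note also that $t\le m\rho$.

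*The levels.* An executed level has $\tau_\ell\le t/2$. Thus $m4^{-\ell}\ge m\rho^2/t^2\ge L^{20}$ and $nL4^\ell\le m\tau_\ell$. Whp the estimates $\hat\mu_j$ take $O(\tau_\ell)$ rounds, and by Lemma 1(i) they have error at most $2^{-\ell}/10$. There are at most $L^2$ calls to GetAnchors, so the level takes $O(L^3\tau_\ell)\le L^4\tau_\ell$ rounds. Levels $0,\dots,\ell$ together take fewer than $2L^4\tau_\ell\le\sigma_\ell\le|A_\ell|$ rounds. In particular, idle users always have unseen items in $A_\ell$.

Let $S$ be a top-$t$ set for $\mu$, and let $\lambda$ be its smallest value. We claim by induction that:

- every $j\in A_\ell$ has $|\mu_j-\lambda|\le2^{-\ell}$;
- items accepted at level $\ell$ have $\mu_j>\lambda+2^{-\ell}/10$;
- items rejected at level $\ell$ have $\mu_j<\lambda-2^{-\ell}/10$.

Indeed, the claims for earlier levels make $\lambda$ the $\sigma_\ell$-th largest value of $\mu$ on $A_\ell$. So $|\hat\lambda-\lambda|\le2^{-\ell}/10$, and the rule gives the next claims.

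*Proof of (a).* We first show that $r_\mu(F_i)=O(L^5\rho)$ for every user. If $\ell^*=0$, this holds because $t<2L^4\rho$. Otherwise write

$$r_\mu(F_i)=\sum_{j\in F_i\setminus S}(\lambda-\mu_j)+\sum_{j\in S\setminus F_i}(\mu_j-\lambda).$$

Each level contributes at most $L^4\tau_\ell2^{-\ell}=L^4\rho$ to the first sum. Step 3 of the algorithm adds at most $\sigma_{\ell^*}<2L^4\tau_{\ell^*}$ items of $A_{\ell^*}$, which contribute at most $2L^4\rho$.

The levels use fewer than $\sigma_{\ell^*-1}$ rounds in total, so all items accepted before level $\ell^*-1$ are shown. Hence $S\setminus F_i\subseteq A_{\ell^*-1}$. Since $|S\setminus F_i|=|F_i\setminus S|\le3L^4\tau_{\ell^*}$, the second sum is at most $6L^4\rho$. This proves the bound on $r_\mu(F_i)$.

For every $F$, we have $\sum_{i\in V}r_i(F)=H(V;I)+m\,r_\mu(F)$, and all terms are nonnegative. So a user $i$ whose cluster has $m_c$ leaders satisfies

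$$m_c\,r_i(F_i)\le H(V;I)+O(L^5m\rho).$$

A large cluster has at most $4m_c$ members in $U$. The other clusters contribute at most $CLt$ altogether. Summing over clusters proves (a).

*Proof of (b).* The returned vectors are independent of the followers' ratings. Whp every score is within $\sqrt{L/k}$ of its mean, which depends only on the cluster. A gap larger than $2\sqrt{L/k}$ therefore cuts no cluster.

*Proof of (c).* Counting as in (a) gives $H(U;I)\le4H(V;I)+CLt$. So $H(V;I)\ge2L^4m\rho$. Since $H(V;I)\le mt$, we have $\ell^*\ge1$.

Let $\ell(j)$ be the last level $\ell<\ell^*$ with $j\in A_\ell$, and put $\lambda'=\lambda+2^{-\ell^*}/10$. Set $g_j=\mu_j-\lambda'$ for $j\in S$ and $g_j=\lambda'-\mu_j$ otherwise. Then $g_j\ge2^{-\ell(j)}/20$, except on the $\sigma_{\ell^*}$ items of $S\cap A_{\ell^*}$. On those, the inequality fails by at most $2^{-\ell^*}/5$.

Let $S_i$ be a top-$t$ set for $P_i$, chosen identically within each cluster. Using $|S_i|=|S|$, and $y-g\le y^2/(4g)$ for $g>0$, we get

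$$r_i(S)\le\sum_{j\in S_i\triangle S}\big(|P_{ij}-\mu_j|-g_j\big)\le L^4\rho+5\sum_{j\in S_i\triangle S}2^{\ell(j)}(P_{ij}-\mu_j)^2.$$

Let $J=\bigcup_i(S_i\triangle S)$, so that $|J|\le2Ct$. Averaging over the leaders gives $5\sum_{j\in J}2^{\ell(j)}\|d_j\|^2\ge L^4\rho$. There are at most $L$ levels, so for some $\ell<\ell^*$,

$$\tau_\ell\sum_{j\in J\cap A_\ell}\|d_j\|^2\ge L^3\rho^2/5.$$

By Lemma 1(i) and $t^2L/m\le\rho^2$, the same holds for $z_j$, up to a constant factor.

Order the norms $\|z_j\|$ on $A_\ell$. Let $s$ maximize $s\gamma_{(s)}^2$ over powers of two up to $t$, and put $\gamma=\gamma_{(s)}$. This choice gives the second part of (3). It also gives

$$\sum_{j\in J\cap A_\ell}\|z_j\|^2\le2C\sum_{i\le t}\gamma_{(i)}^2\le2CL\,s\gamma^2.$$

Hence $s\tau_\ell\gamma^2\ge\rho^2$, which is the first part of (3). As $\gamma\le1$, this $s$ lies on the algorithm's grid.

By Theorem 1, whp one of the $L$ calls with this $s$ returns $b$ with $\|z(b)\|=\Omega(\gamma)$. By Lemma 1(i) and (5), also $\|d(b)\|=\Omega(\gamma)$. This norm is the standard deviation of the leaders' mean scores. Clusters that are not large contain at most $CL$ leaders, a fraction much smaller than $\gamma^2$. So two large clusters have mean scores differing by $\Omega(\gamma)=\Omega(L/\sqrt k)$.

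Both clusters contain followers. The followers' scores lie in at most $C$ intervals of length $2\sqrt{L/k}$, and their range exceeds $4C\sqrt{L/k}$. So there is a gap larger than $2\sqrt{L/k}$, and $U$ is split. ∎

**Summing over batches.** We have $\mathrm{Top}_t(f;I)=\int_0^1\min\{t,|\{j\in I:f_j>y\}|\}\,dy$ and $|n/N-t/T|\le1/N$. By (4), whp

$$\Big|\mathrm{Top}_t(f;I)-\frac tT\mathrm{Top}_T(f;[N])\Big|=O(\sqrt{tL})\tag{10}$$

for every batch and every $f$ that is the mean of a set of rows of $P$. There are at most $(M+1)^C$ such vectors $f$. In particular, for all sets $U$,

$$\Big|H(U;I)-\frac tTH(U)\Big|=O(M\sqrt{TL}).\tag{11}$$

A split produces groups of size at most $\lceil|U|/2\rceil$. So each user undergoes at most $\lceil\log_2M\rceil<L$ splits. By Lemma 3(b), each of the two follower parts meets fewer clusters than $U$. A line of descent therefore takes a follower branch at most $C-1$ times, and there are never more than $(2\lceil\log_2M\rceil+1)^{C-1}\le L^C$ groups. Also, every call satisfies $m\rho\le2L^{10}M\Phi$, because $m\Phi(t,n,m)$ is nondecreasing in each argument.

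The first phase costs at most $L$ per user. Consider a group $U$ in a later batch $(I,t)$. The previous phase had $L$ batches of length $t'\ge t/2$. In one of them, say $(I',t')$, the group $U'\supseteq U$ was not split. Lemma 3(c) gives $H(U';I')=O(L^{15}M\Phi)$.

Applying (11) twice, together with $H(U)\le H(U')$, gives $H(U;I)=O(L^{15}M\Phi)$. By Lemma 3(a), the total regret of $U$ against the benchmark of this batch is $O(L^{15}M\Phi)$.

There are at most $L^2$ batches and $L^C$ groups. By (10), the batch benchmarks sum to the true benchmark up to $O(L^{5/2}\sqrt T)$ per user. For large $K$, all failure events together have probability at most $1/T$. Dividing by $M$ gives $\mathrm{Reg}(T)=O(L^{C+17}\Phi)$.

Every step of the main version consists of polynomially many samples, averages, sorts and matrix operations, so it runs in polynomial time. The argument for the exhaustive version is identical, with $\Phi_0$ in place of $\Phi$. ∎
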